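# A short proof of the independence number bound for the multicut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Teo and Vohra showed that the undirected multicut problem with nonnegative weights can be approximated within a factor $2\alpha(H)(1-\frac1k)$ of an extended LP relaxation, where the demand graph $H$ has $k$ vertices and independence number $\alpha(H)$. We obtain this bound from $k$ minimum cut computations and one counting argument. The algorithm is deterministic, solves no LP relaxation and does not need to know $\alpha(H)$. The proof uses no extended formulation, and gives the same factor relative to the weaker path relaxation.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with edge weights $c_e\ge 0$, and let $H$ be a simple *demand graph* on a set $V(H)\subseteq V$ of $k\geq 2$ terminals. A *multicut* is a set of edges that meets every path of $G$ whose ends are adjacent in $H$. The multicut problem asks for one of least weight, and we denote this weight by $IZ_M$. The multiway cut problem is the case in which $H$ is complete. We write $\alpha(H)$ for the independence number of $H$, and $\delta(S)$ for the set of edges of $G$ with exactly one end in $S$.

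For the multiway cut problem, Dahlhaus et al. [5] obtained the ratio $2(1-\frac1k)$ by cutting each terminal from all the others and discarding the heaviest cut. By a theorem of Lovász [7] and Cherkasskij [4], the weights of these $k$ cuts sum to twice the value of the path relaxation. A standard way to round that relaxation is to cut around balls of radius less than $\frac12$ (see Vazirani [9] and Chekuri and Madan [2]).

For general $H$, Garg et al. [6] proved a bound of $O(\log k)$. Bertsimas, Teo and Vohra [1, Theorem 15] proved the bound $2\alpha(H)(1-\frac1k)$, which is our subject. They construct an extended formulation $(M2)$ with two families of auxiliary variables, exponentially many constraints and $\alpha(H)$ among its coefficients. They then prove it valid, solve it by the ellipsoid method and round the solution at random.

Steurer and Vishnoi [8] (see also the account in [3]) later gave a bound logarithmic in a parameter that is at most $\alpha(H)$. It is better for large $\alpha(H)$, but as an asymptotic estimate it does not supply the above factor for small $\alpha(H)$. Chekuri and Madan [3] used metric labeling to obtain the ratio 2 when $H$ has no induced matching of size $m$, in time $|V|^{O(m)}$.

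The results of this note are arranged as follows:

1. In Section 2, we prove the bound $2\alpha(H)(1-\frac1k)$ relative to the path relaxation. The algorithm is that of [5], except that each terminal is cut only from its neighbors in $H$. This section contains the whole argument.

2. In Section 3, we deduce the bound relative to $(M2)$, which is the form given in [1]. We also show that the factor cannot be improved for our heuristic when $k\ge3$ is a multiple of $\alpha(H)$ and $k\ge2\alpha(H)$.

The ingredients are known. Treating edges as segments comes from region growing [6, 10]. Averaging over a radius is the rounding of [2, 9], and plays the role of the common random threshold in [1]. Independent sets of $H$ already control the bounds in [1, 8]. What we add is their combination, in which a count of overlapping balls replaces the extended formulation. Section 4 closes with some comments.

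## 2 A minimum cut heuristic for the multicut problem and its worst case bound

In this section we describe the heuristic and compare it with the path relaxation. Let $\mathcal P$ be the set of paths of $G$ whose ends are adjacent in $H$. The relaxation is

$$
\begin{aligned}
(PF)\quad Z_{PF} &= \min \sum_{e\in E}c_ex_e\\
\text{subject to}\quad \sum_{e\in P}x_e&\ge 1;\quad P\in\mathcal P\\
x_e&\ge0;\quad e\in E.
\end{aligned}
$$

The incidence vector of a multicut is feasible by definition, so $Z_{PF}\le IZ_M$. We say that $S\subseteq V$ *isolates* a terminal $t$ if $S$ contains $t$ and none of its neighbors in $H$.

**Neighborhood isolation heuristic**

1. For each terminal $t$, find a set $S_t$ that isolates $t$ and has minimum cut weight $\lambda_t=c(\delta(S_t))$.

2. Discard a heaviest one of the $k$ cuts $\delta(S_t)$, and return the union $D$ of the others.

Each $S_t$ is found by one minimum cut computation, with the neighbors of $t$ in $H$ merged into a sink. If $t$ has no such neighbors, take $S_t=V$.

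**Theorem 1** *For $c\ge0$, the set $D$ is a multicut and*

$$IZ_M\le c(D)\le 2\alpha(H)\Big(1-\frac1k\Big)Z_{PF}.$$

**Proof :** Every edge of $H$ has an end whose cut was kept, so $D$ is a multicut. Since $c(D)\le(1-\frac1k)\sum_t\lambda_t$, it remains to show that $\sum_t\lambda_t\le2\alpha(H)Z_{PF}$.

Let $x$ be optimal for $(PF)$. Regard each edge $e$ as a segment of length $x_e$, and let $d$ be shortest path distance in the resulting network. Call a point of a segment *near* $t$ if its distance from $t$ is less than $\frac12$. Let $\ell_t(e)$ be the total length of the part of $e$ that is near $t$.

Two terminals near the same point are at distance less than 1, so they are not adjacent in $H$. Thus each point is near at most $\alpha(H)$ terminals, and

$$\sum_{t}\ell_t(e)\le\alpha(H)\,x_e;\quad e\in E. \tag{1}$$

For $0\le r<\frac12$, the ball $\{u\in V: d(t,u)\le r\}$ isolates $t$, so its cut weighs at least $\lambda_t$. An edge $e=(u,v)$ with $d(t,u)\le d(t,v)$ is in this cut exactly when $d(t,u)\le r<d(t,v)$. In that case $r-d(t,u)<x_e$, and walking a distance $r-d(t,u)$ from $u$ along $e$ reaches a point near $t$. Hence the radii for which $e$ is cut form an interval of length at most $\ell_t(e)$. Integrating over $r$ gives

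$$\frac{\lambda_t}{2}\le\sum_{e\in E}c_e\,\ell_t(e). \tag{2}$$

Summing (2) over $t$ and applying (1), we get $\sum_t\lambda_t\le2\alpha(H)\sum_ec_ex_e=2\alpha(H)Z_{PF}$. □

**Remark:** If only the ratio to $IZ_M$ is wanted, lengths can be avoided, as in [5]. Delete an optimal multicut. Each component contains at most $\alpha(H)$ terminals and isolates each of them, and each deleted edge leaves at most two components. Hence $\sum_t\lambda_t\le2\alpha(H)IZ_M$.

## 3 Relation with the extended formulation and sharpness of the bound

In this section we check that Theorem 1 contains the bound of [1], and then give examples on which the heuristic approaches it.

### 3.1 The extended formulation

The relaxation of [1] is the following, where $(u,v)$ ranges over $E$, $w$ over $V$, $t$ over $V(H)$ and $A$ over the subsets of $V(H)$:

$$
\begin{aligned}
(M2)\quad Z_{M2}&=\min\sum_{(u,v)\in E}c_{uv}x_{uv}\\
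\text{subject to}\quad 2\alpha(H)x_{uv}+\sum_tz^t_{uv}&\ge\sum_{t\in A}y^t(u)+\sum_{t\notin A}y^t(v)\\
z^t_{uv}&\le\min\{y^t(u),y^t(v)\}\\
\sum_ty^t(w)&\le\alpha(H)\\
x_{uv}&\ge|y^t(u)-y^t(v)|\\
y^t(t)&=1\\
y^t(s)&=0;\quad (s,t)\in E(H)\\
x_{uv},\,y^t(w)&\in[0,1].
\end{aligned}
$$

Theorem 15 of [1] provides a random multicut of expected weight at most $2\alpha(H)(1-\frac1k)Z_{M2}$. (The factor $Z_{M2}$ is missing from the statement there, but appears in the proof.) The deterministic multicut $D$ meets the same bound.

**Theorem 2** *For $c\ge0$, $\;IZ_M\le c(D)\le2\alpha(H)(1-\frac1k)Z_{M2}$.*

**Proof :** Let $(x,y,z)$ be feasible for $(M2)$, and let $P\in\mathcal P$ have ends $t$ and $s$. Then

$$\sum_{(u,v)\in P}x_{uv}\ge\sum_{(u,v)\in P}|y^t(u)-y^t(v)|\ge y^t(t)-y^t(s)=1.$$

So $Z_{PF}\le Z_{M2}$, and Theorem 1 applies. □

Theorem 1 can be strictly stronger than Theorem 2. Let $G$ be a star with unit weights, center $w$ and $k\ge3$ leaves, and let $H$ be complete on the leaves. Taking $x\equiv\frac12$ shows that $Z_{PF}\le k/2$, whereas every solution of $(M2)$ costs at least $\sum_t(1-y^t(w))\ge k-1$.

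**Remark:** Theorems 1 and 2 reach the bound with a different algorithm from that of [1]. For completeness we recall why the original algorithm also meets it. This calculation belongs to [1], and nothing above depends on it.

That algorithm takes an optimal solution of $(M2)$, draws $U$ uniformly from $(0,1]$ and applies Step 2 to the isolating sets $\{u:y^t(u)\ge U\}$. The expected number of their cuts containing $(u,v)$ is $\sum_t|y^t(u)-y^t(v)|$. The first two constraints, with $A=\{t:y^t(u)\ge y^t(v)\}$, bound this by $2\alpha(H)x_{uv}$. The $k$ cuts therefore have expected total weight at most $2\alpha(H)Z_{M2}$, and Step 2 supplies the factor $1-\frac1k$.

### 3.2 Tight examples

We adapt the familiar cycle example for the heuristic of [5] by attaching several terminals to each vertex of the cycle.

**Theorem 3** *Let $a\ge1$ and $q\ge2$ be integers with $k=aq\ge3$, and let $0<\epsilon<1$. There is an instance with $k$ terminals, $\alpha(H)=a$ and $IZ_M>0$ on which*

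$$c(D)\ge(2-\epsilon)\,\alpha(H)\Big(1-\frac1k\Big)IZ_M.$$

**Proof :** Take a cycle on $q$ vertices with unit weights (for $q=2$, one edge of weight 2). Attach $a$ terminals to each cycle vertex by pendant edges of weight $2-\epsilon$. Join two terminals in $H$ when they are attached to different vertices. Then $\alpha(H)=a$. The cycle edges form a multicut, so $0<IZ_M\le q$.

Suppose that $S$ isolates $t$ and $\delta(S)$ misses the pendant edge of $t$. Then $S$ contains a cycle vertex. If it omits another, the cycle contributes at least 2 to $c(\delta(S))$. Otherwise $\delta(S)$ contains the pendant edges of all $k-a\ge2$ neighbors of $t$ in $H$. In both cases $c(\delta(S))>2-\epsilon$.

Hence $\delta(S_t)$ consists of the pendant edge of $t$ alone, and

$$c(D)=(2-\epsilon)(k-1)=(2-\epsilon)\,a\Big(1-\frac1k\Big)q.$$

Since $q\ge IZ_M$, the theorem follows. □

## 4 Concluding remarks

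Both proofs of the bound charge an edge at most $2\alpha(H)x_e$ times its weight, summed over the cuts of all $k$ terminals. In [1] this property is imposed through the constraints of a new relaxation, which must then be shown valid and solved. Inequality (1) shows that balls of radius $\frac12$ have the property for any solution of the path relaxation. Since each cut can be minimized separately, even that relaxation is needed only in the analysis. Theorem 3 shows that a better dependence on $\alpha(H)$, such as that of [8], requires a different algorithm.
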